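\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\title{A Local Khintchine Inequality with Applications to Trace Norm Regularization and Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noncommutative Khintchine inequality the ambient dimension can be replaced by the largest rank of a single coefficient. The price is an additive term in which the logarithm of the dimension multiplies only the weak variance. The dependence on the rank is optimal. We also prove a two-sided, dimension-free formula whose constants do not depend on the rank. For coefficients of effective rank $r$, the expected norm of a Rademacher or Gaussian series is comparable to a strong parameter, measured on fixed subspaces of dimension $r^2$, plus a weak parameter built from scalar moments. Applications are given to trace norm classes, multitask learning and the matrix Bernstein inequality.
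\end{abstract}

\noindent\textbf{Keywords:} Matrix concentration, multitask learning, Rademacher complexity, trace norm, weak variance.

\section{Introduction}

Risk bounds for a function class $\mathcal F$ on a sample $\mathbf x=(x_1,\dots,x_n)$ are commonly obtained from its Rademacher complexity \citep{BM},
\[
\mathcal R(\mathcal F,\mathbf x)=\frac2n\,\E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_if(x_i),
\]
where the $\epsilon_i$ are independent uniform signs. \citet{MPR} bound such averages by decomposing the class. If $\mathcal Z$ is the union of sets $\mathcal Z_1,\dots,\mathcal Z_M\subset\R^n$ and $M\ge4$, their inequality reads
\begin{equation}\label{union}
\E\sup_{z\in\mathcal Z}\langle\epsilon,z\rangle\le\max_m\E\sup_{z\in\mathcal Z_m}\langle\epsilon,z\rangle+4\sup_{z\in\mathcal Z}|z|\sqrt{\ln M}.
\end{equation}
The first term, the strong parameter, involves one piece at a time. The number of pieces appears only next to a weak parameter. For linear classes the weak parameter is governed by the top eigenvalue of the data covariance, which is small for high-dimensional data.

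For matrix regularizers the competing tool is noncommutative concentration. The complexity of a trace norm ball is a multiple of $\E\|X\|$, where
\[
X=\sum_{i=1}^n\epsilon_iA_i,
\]
the matrices $A_i$ are the data, and $\|\cdot\|$ is the operator norm. We take the $A_i$ to be real symmetric $d\times d$ matrices and treat rectangular data in Section~\ref{sec:app}. Define the variance and the weak variance by
\[
\sigma^2=\Big\|\sum_iA_i^2\Big\|,\qquad\sigma_*^2=\sup_{|u|,|v|\le1}\sum_i\langle u,A_iv\rangle^2\le\sigma^2 .
\]
The noncommutative Khintchine inequality \citep{LPP,Tropp} states that
\begin{equation}\label{nck}
\E\|X\|\le\sigma\sqrt{2\ln2d}.
\end{equation}
Here the logarithm multiplies the larger of the two parameters. In view of \eqref{union} one would hope for a bound of order $\sigma+\sigma_*\sqrt{\ln d}$. This was conjectured \citep[see][Chapter 14]{BSS} and was disproved by \citet{BBH}.

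We show that the principle behind \eqref{union} does hold for matrices, with pieces whose size is set by the individual coefficients. Say that the family $(A_i)$ has \emph{effective rank at most} $r$, for an integer $r\ge1$, if there are factorizations
\begin{equation}\label{fact}
A_i=U_iF_i,\qquad\|U_i\|\le1,\qquad\|U_i\|_\HS^2\le r,\qquad\sum_iF_i^*F_i\preceq2\sigma^2I .
\end{equation}
This holds if each $A_i$ has rank at most $r$: take $F_i=A_i$ and let $U_i$ project onto its range. It can also hold with small $r$ for matrices of full rank (Section~\ref{sec:rank}). Throughout, $\lesssim$ and $\asymp$ hide universal constants, which in particular do not depend on $r$.

\begin{theorem}\label{thm:nck}
If the effective rank is at most $r$, then
\[
\E\|X\|\lesssim\sigma\sqrt{\ln2r}+\sigma_*\sqrt{\ln2d}.
\]
\end{theorem}

For $r=d$ this is \eqref{nck} up to a constant, and for bounded $r$ it is the conjectured inequality. The factor $\sqrt{\ln2r}$ has the optimal order.

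There is an exact version. For a random scalar, vector or matrix $Y$, let $\|Y\|_p$ be the $L_p$ norm of its absolute value, Euclidean norm or operator norm. With $P$ ranging over deterministic orthogonal projections and $V$ over subspaces, put
\[
s(m)=\max_{\rank P\le m}\E\|XP\|,\qquad
w_p(V)=\max_{u,v\in V,\ |u|,|v|\le1}\|\langle u,Xv\rangle\|_p,\qquad w_p=w_p(\R^d).
\]
The strong and weak parameters are
\[
\fS=s(r^2),\qquad\fW=\max_{k\ge r^2}\ \min_{\codim V\le k}w_{2+\ln k}(V).
\]

\begin{theorem}\label{thm:main}
If the effective rank is at most $r$, then
\begin{enumerate}
\item[(i)] $\|X\|_p\asymp\fS+w_p$ for every $p\ge2+\ln d$;
\item[(ii)] $\E\|X\|\asymp\fS+\fW$.
\end{enumerate}
Theorems \ref{thm:nck} and \ref{thm:main} also hold with standard normal variables in place of the $\epsilon_i$.
\end{theorem}

Neither $d$ nor $n$ appears in (ii). Whatever part of the norm is not explained by scalar sums is already visible on one fixed subspace of dimension $r^2$. The proof also gives at most $d$ fixed projections $P_m$ of rank at most $r^2$ with $\E\|X\|\asymp\E\max_m\|XP_m\|$. In this sense a trace norm ball is as complex as a union of small classes. We always have $\sigma\lesssim\fS\lesssim\sigma\sqrt{\ln2r}$. When $r^2\ge d$ the strong parameter is $\E\|X\|$ itself and no reduction takes place.

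Both theorems rest on the following lemma.

\begin{lemma}\label{lem:main}
If the effective rank is at most $r$ and $p\ge2$ is an integer, then
\[
\Big(\frac1d\,\E\tr X^{2p}\Big)^{1/2p}\le9\sigma+60\max_{\rank P\le rp}\|XP\|_p .
\]
\end{lemma}

Earlier refinements of \eqref{nck} for low-rank coefficients replace $d$ by the total rank $nr$ or by the intrinsic dimension of $\sum_iA_i^2$ \citep{Oliveira,MZ,Tropp}. These quantities measure the whole sum, and their logarithm still multiplies $\sigma$. \citet{BBH} prove $\E\|X\|\lesssim\sigma+\tau(\ln d)^{3/2}$, where $\tau^2=\sup_{\|W\|_\HS\le1}\sum_i(\tr WA_i)^2\ge\sigma_*^2$. This need not help even in rank one. If $A_i=x_ix_i^*$ for a tight frame of unit vectors, then $W=I/\sqrt d$ shows that $\tau\ge\sigma$.

Matrices with independent entries have $r\le2$, and for them our theorems are known. The Gaussian case is due to \citet{BH} and \citet{LHY}. The Rademacher formula, with coordinate subspaces in the definition of $\fW$, was conjectured by \citet{LS}. \citet{Meller} proves it for entries with regular moments, extending an argument of Fang for signs. We rely on Meller's account for this attribution.

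Several ideas below are borrowed. The doubly exponential slicing in Section~\ref{sec:free} adapts that of \citet{LHY} to a setting without a preferred basis. The lower bound by disjoint supports follows \citet{LS}. In the proof of Lemma~\ref{lem:main}, identity \eqref{pull} is a discrete form of the pull-through formula of quantum field theory \citep[see e.g.][]{BFS}, and the choice of the matrix $B$ is an increment argument of the kind used in correlation rounding \citep{BRS}.

Section 2 contains the proofs and Section 3 the applications. The appendix lists the classical inequalities that we use.

\section{Theory}

We assume $\sigma>0$. The upper bounds in Sections \ref{sec:lem} and \ref{sec:mom} use only \eqref{fact} and $\sum_iA_i^2\preceq\sigma^2I$. Both properties pass, with the same $r$ and $\sigma$, to the compression $\Pi X\Pi$ of $X$ to the range of a projection $\Pi$. Compression does not increase $s(m)$ or $w_p$.

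\subsection{The Proof of Lemma \ref{lem:main}}\label{sec:lem}

We regard $X$ as a multiplication operator on the functions $\psi:\{-1,1\}^n\to\R^d$, with inner product $(\phi,\psi)=\E\langle\phi,\psi\rangle$. Let $\E_i$ average over $\epsilon_i$ and let $\partial_i\psi=\E_i(\epsilon_i\psi)$, so that $\psi=\E_i\psi+\epsilon_i\partial_i\psi$. Let $\cN$ be the operator which multiplies Walsh monomials of degree $k$ by $k$, and let $\cA=\sum_iA_i\partial_i$. Then $\cA$ lowers the degree by one, and
\begin{gather}
X=\cA+\cA^*,\qquad(\psi,\cN\psi)=\sum_i\|\partial_i\psi\|_2^2,\notag\\
\partial_i\cN=(\cN+1)\partial_i,\qquad\partial_i(X\psi)=(X-\epsilon_iA_i)\partial_i\psi+A_i\E_i\psi.\label{comm}
\end{gather}
The following consequence of the logarithmic Sobolev inequality is proved in the appendix.

\begin{lemma}\label{lem:ent}
Let $Y$ be the norm of a Rademacher sum in a normed space, let $p\ge2$, and let $\psi:\{-1,1\}^n\to\mathbb C^d$ satisfy $\|\psi\|_2=1$. Then $\|Y\psi\|_2\le5\|Y\|_p\,\big(1+(\psi,\cN\psi)/p\big)$.
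\end{lemma}

The idea is to penalize the degree and to add a bounded deterministic potential. We enlarge the potential until no single coefficient can be added to it with much gain in the top eigenvalue. Outside this potential, the top eigenfunction then interacts only weakly with the coefficients.

\begin{proof}[Proof of Lemma \ref{lem:main}]
Put
\[
L=\max_{\rank P\le rp}\|XP\|_p,\qquad\kappa=3\sigma+20L,\qquad\beta=\kappa/p.
\]
For a $d\times d$ matrix $B\succeq0$ let $h(B)=I-(I+B)^{-1}$, and let $\lambda(B)$ be the largest eigenvalue of
\[
M_B=X-\beta\cN+\kappa h(B).
\]
Since $0\preceq h(B)\preceq I$, we have $\lambda(0)\le\lambda(B)\le\lambda(0)+\kappa$. So the continuous function $\lambda(B)-(\beta/r)\tr B$ attains its maximum at some $B$ with $\tr B\le rp$. Fix this $B$ and write $\lambda=\lambda(B)$, $H=h(B)$ and $G=I-H=(I+B)^{-1}$.

Let $B_i=B+U_iU_i^*$. Maximality and $\tr U_iU_i^*\le r$ give $M_{B_i}\preceq\lambda+\beta$. By the Woodbury identity and $U_i^*GU_i\preceq I$,
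\begin{equation}\label{gap}
\lambda+\beta-M_B\succeq\kappa\big(h(B_i)-h(B)\big)
=\kappa\,GU_i(I+U_i^*GU_i)^{-1}U_i^*G\succeq\frac\kappa2\,GU_iU_i^*G.
\end{equation}

Let $M_B\psi=\lambda\psi$ with $\|\psi\|_2=1$, and put $y_i=\partial_i\psi$ and $\nu=(\psi,\cN\psi)$. Applying $\partial_i$ to the eigenvalue equation and using \eqref{comm} gives
\[
(\lambda+\beta-M_B)y_i=A_i\E_i\psi-\epsilon_iA_iy_i .
\]
As $y_i$ does not depend on $\epsilon_i$, it follows that
\begin{equation}\label{pull}
\big(y_i,(\lambda+\beta-M_B)y_i\big)=(y_i,A_i\psi).
\end{equation}
Write $a=(\cA\psi,\psi)=\sum_i(y_i,A_i\psi)$. By \eqref{gap} and \eqref{pull},
\[
\sum_i\|U_i^*Gy_i\|_2^2\le2a/\kappa .
\]
Now split $y_i=Gy_i+Hy_i$. The Cauchy--Schwarz inequality and \eqref{fact} give
\begin{equation}\label{split}
a=\sum_i(U_i^*Gy_i,F_i\psi)+(\cA H\psi,\psi)\le2\sigma\sqrt{a/\kappa}+\|\cA H\psi\|_2\le\frac a2+\frac{2\sigma^2}\kappa+\|\cA H\psi\|_2 .
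\end{equation}

We turn to the last term. We have $0\preceq H\preceq I$ and $\tr H\le\tr B\le rp$, so $H$ is a convex combination of projections of rank at most $rp$. Hence $Y=\|XH\|$ satisfies $\|Y\|_p\le L$. Because $\cA$ lowers and $\cA^*$ raises the degree by one, on complex-valued functions
\[
\cA=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\theta}\,e^{-\mathrm i\theta\cN}Xe^{\mathrm i\theta\cN}\,d\theta .
\]
The unitary $e^{\mathrm i\theta\cN}$ commutes with $H$ and $\cN$. Lemma~\ref{lem:ent} therefore gives
\[
\|\cA H\psi\|_2\le\max_\theta\|Ye^{\mathrm i\theta\cN}\psi\|_2\le5L(1+\nu/p).
\]
With \eqref{split} we get $a\le4\sigma^2/\kappa+10L(1+\nu/p)$, and so
\[
\lambda(0)\le\lambda\le2a-\beta\nu+\kappa\le\frac{8\sigma^2}\kappa+20L+(20L-\kappa)\frac\nu p+\kappa\le2\kappa .
\]

We have shown that $X\preceq2\kappa+\kappa\cN/p$. The same argument applies to $-X$. The compression of $X$ to the functions of degree at most $p$ thus has norm at most $3\kappa$. Multiplication by $X$ raises the degree by at most one, so $\|X^pv\|_2\le(3\kappa)^p$ for every fixed unit vector $v$. Square and sum over an orthonormal basis.
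\end{proof}

\subsection{The Proofs of Theorem \ref{thm:main} (i) and Theorem \ref{thm:nck}}\label{sec:mom}

Lemma~\ref{lem:main} takes us from dimension $d$ to subspaces of dimension about $r\ln d$. To apply it a second time we must also reduce the range of $XP$.

\begin{lemma}\label{lem:red}
(a) Every matrix Rademacher sum $Z=\sum_i\epsilon_iZ_i$ satisfies
\[
\E\|Z\|^2\le\|\E Z^*Z\|+\sqrt2\,\|\E ZZ^*\|_\HS.
\]
(b) If $\rank P\le m$, there is a projection $\Pi$ of rank at most $2m^2$ with $\E\|XP\|\le\E\|\Pi X\Pi\|+2\sigma$.
\end{lemma}

\begin{proof}
Part (a) follows from
\[
\E\|Z^*Z-\E Z^*Z\|_\HS^2=\sum_{i<j}\|Z_i^*Z_j+Z_j^*Z_i\|_\HS^2\le2\sum_{i,j}\|Z_i^*Z_j\|_\HS^2=2\|\E ZZ^*\|_\HS^2 .
\]
For (b), note that $\E XPX$ has trace at most $m\sigma^2$. So at most $m^2$ of its eigenvalues exceed $\sigma^2/m$. Let $\Pi$ project onto the span of the corresponding eigenvectors and the range of $P$, and put $Z=(I-\Pi)XP$. Then $\|\E Z^*Z\|\le\sigma^2$. The matrix $\E ZZ^*$ has norm at most $\sigma^2/m$ and trace at most $m\sigma^2$, so $\|\E ZZ^*\|_\HS\le\sigma^2$. By (a), $\E\|Z\|\le2\sigma$. Finally $XP=\Pi X\Pi P+Z$.
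\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
The lower bound is immediate, and $\sigma\lesssim s(1)$ by \eqref{kk}. It is therefore enough to prove
\begin{equation}\label{upper}
\|X\|_p\lesssim\sigma+s(r^2)+w_p,\qquad p\ge2+\ln d .
\end{equation}
By \eqref{kk} we may take $p$ to be an integer. By \eqref{dms} we need only bound $\E\|X\|=s(d)$, and we may assume $r\le d$.

Apply Lemma~\ref{lem:main} to the compression in Lemma~\ref{lem:red} (b), and then use \eqref{dms}. For integers $m\ge1$ and $q\ge2+\ln m$ the factor $(2m^2)^{1/2q}$ is bounded, and we obtain
\begin{equation}\label{step}
s(m)\lesssim\sigma+s(rq)+w_q .
\end{equation}
Use \eqref{step} first with $m=d$ and $q=p$, and then with $m=rp$ and $q=\lceil2+\ln(rp)\rceil$. The second value of $q$ satisfies $q\lesssim p$, so $w_q\lesssim w_p$ by \eqref{kk}, and
\[
s(d)\lesssim\sigma+s(rq)+w_p .
\]
Since $r\ln(p/r)\le p$, we have $rq\lesssim r\ln2r+p\lesssim r^2+p$. The function $s$ is nondecreasing and subadditive, so $s(rq)\lesssim s(r^2)+s(p)$.

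The unit sphere of a space of dimension at most $p$ has a $1/2$-net of at most $5^p$ points. Bounding the maximum over the net by the $\ell_p$ norm and using \eqref{dms} once more,
\[
s(p)\le10\max_{|v|=1}\|Xv\|_p\lesssim\sigma+w_p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nck}]
Lemma~\ref{lem:red} (b) and \eqref{nck} give $\fS\le2\sigma+\sigma\sqrt{2\ln(4r^4)}$. By \eqref{kk}, $w_p\le\sigma_*\sqrt p$. Take $p=2+\ln d$ in \eqref{upper}.
\end{proof}

Other dimension-dependent estimates can be used in place of \eqref{nck}. The bound of \citet{BBH}, for instance, becomes
\[
\E\|X\|\lesssim\sigma+\tau(\ln2r)^{3/2}+\sigma_*\sqrt{\ln2d}.
\]

\subsection{The Proof of Theorem \ref{thm:main} (ii)}\label{sec:free}

\begin{proof}[Proof of the upper bound]
For $k\ge r^2$ let $V_k$ attain the minimum in the definition of $\fW$. If $P$ projects onto $V_{r^2}^\perp$, then
\[
\|X\|\le2\|XP\|+\|(I-P)X(I-P)\|.
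\]
At a cost of $2\fS$ we may thus replace $X$ by its compression to $V_{r^2}$, and $V_k$ by $V_k\cap V_{r^2}$. We keep the original values of $\sigma$, $\fS$ and $\fW$. For $k<r^2$ let $V_k$ be the whole new space. Then $\codim V_k\le k$ and $w_{2+\ln k}(V_k)\le\fW$ for all $k\ge1$.

Let $k_1=2$ and $k_{j+1}=k_j^5$. We construct increasing projections $P_j$, each of which has rank $k_j$ or is the identity. Set $P_j=0$ for $j\le0$ and choose $P_1$ arbitrarily. Let the range of $P_{j+1}$ contain the range of $P_j$, the space $V_{k_j}^\perp$, and the eigenvectors of $\E XP_jX$ with eigenvalue above $\sigma^2k_j^{-3}$. This is possible because $\tr\E XP_jX\le k_j\sigma^2$ and $2k_j+k_j^4\le k_j^5$. With $\Delta_j=P_j-P_{j-1}$, the positive semidefinite matrices
\[
Q_j=(I-P_{j+1})\,\E[X\Delta_jX]\,(I-P_{j+1})
\]
satisfy
\begin{equation}\label{thin}
\|Q_j\|\le\sigma^2k_j^{-3},\qquad\tr Q_j\le\sigma^2k_j .
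\end{equation}

Let $X_0$, $X_1$ and $X_2$ be the block diagonal parts of $X$ for the three decompositions
\[
(\Delta_1,\Delta_2,\dots),\qquad(\Delta_1+\Delta_2,\Delta_3+\Delta_4,\dots),\qquad(\Delta_1,\Delta_2+\Delta_3,\dots).
\]
The block tridiagonal part of $X$ is $X_1+X_2-X_0$, so
\begin{equation}\label{dec}
X=X_1+X_2-X_0+Z+Z^*,\qquad Z=\sum_j(I-P_{j+1})X\Delta_j .
\end{equation}

Let $Y_j$ be the norm of the compression of $X$ by $\Delta_j+\Delta_{j+1}$, and let $p_j=2+\ln k_{j+1}$. For $j\ge3$ the range of this projection lies in $V_{k_{j-2}}$, and $p_j\le125(2+\ln k_{j-2})$. By \eqref{kk} the value of $w_{p_j}$ on this range is $\lesssim\fW$. For $j\le2$ it is $\lesssim\sigma$, as $p_j$ is bounded. So \eqref{upper} gives $\|Y_j\|_{p_j}\le L$ for all $j$, with some $L\asymp\sigma+\fS+\fW$. Consequently, for $l=0,1,2$,
\[
\E\|X_l\|\le\E\max_jY_j\le2L+\sum_j\E\,Y_j1\{Y_j>2L\}\le2L\Big(1+\sum_j2^{-p_j}\Big)\le4L .
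\]

It remains to show that $\E\|Z\|\lesssim\sigma$. We have $\E ZZ^*=\sum_jQ_j$, so \eqref{thin} gives $\|\E ZZ^*\|_\HS\le\sigma^2\sum_jk_j^{-1}\le\sigma^2$. Next,
\[
Z^2=\sum_j(I-P_{j+1})X\Delta_jXP_{j-2},
\]
and the Cauchy--Schwarz inequality gives $\|\E Z^2\|\le\sigma\sum_j\|Q_j\|^{1/2}\le\sigma^2$. Each $X_l$ is a direct sum of compressions of $X$, so $\|\E X_l^2\|\le\sigma^2$. By \eqref{dec} and the triangle inequality in $L_2$ we get $\|\E(Z+Z^*)^2\|\le16\sigma^2$. Since $Z^*Z\preceq(Z+Z^*)^2-Z^2-(Z^*)^2$, it follows that $\|\E Z^*Z\|\le18\sigma^2$. Lemma~\ref{lem:red} (a) now gives $\E\|Z\|^2\le20\sigma^2$. We conclude with $\sigma\lesssim\fS$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Clearly $\sigma\lesssim\fS\le\E\|X\|$. Fix $k\ge r^2$ and put
\[
q=2+\ln k,\qquad w=\min_{\codim V\le k}w_q(V),\qquad m=\lfloor k^{1/10}\rfloor .
\]
Then $rm^5\le k$. We choose $m$ pairs $u_j,v_j$ in the unit ball, one after another, and write $c_{ji}=\langle u_j,A_iv_j\rangle$ and $c_j=(c_{ji})_i\in\R^n$.

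Suppose that the pairs with index $l<j$ have been chosen. Each matrix $D_l=\sum_ic_{li}^2U_iU_i^*$ has trace at most $r\sigma^2$, so at most $rm^4$ of its eigenvalues exceed $\sigma^2m^{-4}$. The orthogonal complement of all the corresponding eigenvectors has codimension at most $k$. It therefore contains $u_j,v_j$ with $\|\langle\epsilon,c_j\rangle\|_q\ge w$. For $l<j$ we then have
\begin{equation}\label{disj}
\sum_i|c_{li}c_{ji}|\le\sum_i|c_{li}|\,|U_i^*u_j|\,|F_iv_j|\le\sqrt2\,\sigma\,\langle u_j,D_lu_j\rangle^{1/2}\le\sqrt2\,\sigma^2m^{-2}.
\end{equation}

Assign each $i$ to one index $j$ for which $|c_{ji}|$ is largest. Write $c_j=c_j'+c_j''$, where $c_j'$ keeps the coordinates assigned to $j$. Then $(c''_{ji})^2\le\sum_{l\ne j}|c_{li}c_{ji}|$, so $|c_j''|^2\le\sqrt2\sigma^2/m$ by \eqref{disj}. The variables $\xi_j=\langle\epsilon,c_j'\rangle$ are independent. Using \eqref{kk} and $q\lesssim m$, we get
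\begin{equation}\label{pert}
w\lesssim\min_j\|\xi_j\|_q+\sigma,\qquad\E\max_j|\xi_j|\le\E\max_j|\langle u_j,Xv_j\rangle|+2\sigma .
\end{equation}
Let $t=2+\log_3m$, so that $q\lesssim t$. The Paley--Zygmund inequality and \eqref{kk} give
\[
\Pr\big\{|\xi_j|\ge\tfrac12\|\xi_j\|_t\big\}\ge(1-2^{-t})^2\,3^{-t}\ge\frac1{18m}.
\]
By independence, $\E\max_j|\xi_j|\gtrsim\min_j\|\xi_j\|_t\gtrsim\min_j\|\xi_j\|_q$. Together with \eqref{pert} this shows that
\[
w\lesssim\sigma+\E\max_j|Xv_j|\lesssim\E\|X\|.\qedhere
\]
\end{proof}

The projections announced after Theorem~\ref{thm:main} are the one which attains $\fS$ and, if $\fW>0$, those onto the vectors $v_j$ for the maximizing $k<d$.

To pass to normal variables, replace each $A_i$ by $K$ copies of $A_i/\sqrt K$. This preserves $\sigma$, $\sigma_*$ and \eqref{fact}. As $K\to\infty$ the coefficients converge to normal variables with all moments. The moments in the theorems converge uniformly in $P$, $u$ and $v$, which range over compact sets.

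\subsection{The Role of the Rank}\label{sec:rank}

The effective rank is insensitive to rapidly decaying singular values. Write $\|\cdot\|_{\tr}$ for the trace norm and $|A|=(A^2)^{1/2}$. For $A_i\neq0$ take $U_i^2=\min\{I,\,r|A_i|/\|A_i\|_{\tr}\}$ and $F_i=U_i^{-1}A_i$, with the inverse taken on the range of $A_i$. Then $\|U_i\|_\HS^2\le r$ and $F_i^*F_i\preceq A_i^2+\|A_i\|_{\tr}|A_i|/r$. So \eqref{fact} holds whenever
\[
r\ge\sigma^{-2}\Big\|\sum_i\|A_i\|_{\tr}\,|A_i|\Big\|.
\]

We now show that the factor $\sqrt{\ln2r}$ is optimal. Let $S_1,\dots,S_M$ be independent symmetric $N\times N$ matrices with zero diagonal and independent signs above it. On a space of dimension $d=N^M$ consider
\[
X=\sum_{m=1}^MI\otimes\dots\otimes S_m\otimes\dots\otimes I .
\]
Here $\sigma^2=M(N-1)$. The contribution of $S_m$ to $\langle u,Xv\rangle$ is $\tr S_m\rho_m$, where $\rho_m$ is a partial trace of $vu^*$. Since $\|\rho_m\|_\HS\le\|\rho_m\|_{\tr}\le1$, we have $\sigma_*^2\le2M$ and hence $\sigma_*\sqrt{\ln2d}\le2M\sqrt{\ln N}$. On the other hand the top eigenvalues add, and $S_1$ is traceless and symmetrically distributed. Therefore
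\[
\E\|X\|\ge M\,\E\lambda_{\max}(S_1)\ge\tfrac12M\,\E\|S_1\|\ge\tfrac12M\sqrt{N-1}.
\]
Suppose that $\E\|X\|\le f(r)\sigma+C\sigma_*\sqrt{\ln2d}$ for all coefficients of rank at most $r$. Fix $N$ with $8C\sqrt{\ln N}\le\sqrt{N-1}$. The example forces $f(r)\ge\sqrt M/4$ for $r\ge N^M$, so $f$ grows at least like $\sqrt{\ln r}$. The second term of Theorem~\ref{thm:nck} is needed already for $r=1$, as a diagonal Gaussian matrix shows.

\section{Application Examples}\label{sec:app}

For rectangular $A_i$ we use the symmetric matrices $\left(\begin{smallmatrix}0&A_i\\A_i^*&0\end{smallmatrix}\right)$. This preserves $\|X\|$ and $\sigma_*$, doubles the rank, and gives $\sigma^2=\max\{\|\sum_iA_iA_i^*\|,\|\sum_iA_i^*A_i\|\}$. Operators of rank at most $r$ between Hilbert spaces are also covered, because we can restrict to a space of dimension $2nr$. As $\sigma_*\le\sigma$, Theorem~\ref{thm:nck} becomes
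\begin{equation}\label{rect}
\E\Big\|\sum_{i=1}^n\epsilon_iA_i\Big\|\lesssim\sigma\sqrt{\ln2r}+\sigma_*\sqrt{\ln2n}.
\end{equation}

\subsection{Structured Sparsity with Trace Norms}

Let $\Psi_1,\dots,\Psi_M$ be feature maps whose values are operators of rank at most $r$. An input might be a bag of $r$ instances, and $\Psi_m(x)$ its covariance in the feature space of the $m$-th kernel. Consider
\[
\mathcal F=\Big\{x\mapsto\sum_m\tr W_m^*\Psi_m(x):\ \sum_m\|W_m\|_{\tr}\le1\Big\}.
\]
Let $\sigma_m$ and $\sigma_{*m}$ belong to the family $(\Psi_m(x_i))_i$. Put $\hat\sigma^2=\max_m\sigma_m^2/n$ and $\hat\lambda=\max_m\sigma_{*m}^2/n$. By duality, \eqref{union} and \eqref{rect},
\[
\mathcal R(\mathcal F,\mathbf x)=\frac2n\,\E\max_m\Big\|\sum_i\epsilon_i\Psi_m(x_i)\Big\|
\lesssim\hat\sigma\sqrt{\frac{\ln2r}n}+\sqrt{\frac{\hat\lambda\ln(2nM)}n}.
\]
The number $\hat\lambda$ is at most the largest eigenvalue among the $M$ empirical covariances of the features, regarded as Hilbert--Schmidt vectors. With \eqref{nck} the first term would contain $\ln(nr)$. For $M=1$, Theorem~\ref{thm:main} (ii) gives the exact order of the complexity on every sample.

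\subsection{Multitask and Subspace Learning}

Let $x_{ti}$ be the $i$-th of $n$ inputs for task $t\le T$. Let $\hat C_t=n^{-1}\sum_ix_{ti}x_{ti}^*$ and $\hat C=T^{-1}\sum_t\hat C_t$. Suppose that the matrix of the $T$ weight vectors has trace norm at most $b\sqrt T$. The multitask Rademacher average is then
\[
\mathcal R=\frac{2b}{n\sqrt T}\,\E\Big\|\sum_{t,i}\epsilon_{ti}x_{ti}e_t^*\Big\|,
\]
where $(e_t)$ is the standard basis of $\R^T$. The coefficients have rank one, with
\[
\sigma^2=\max\{nT\lambda_{\max}(\hat C),\ n\max_t\tr\hat C_t\},\qquad\sigma_*^2=n\max_t\lambda_{\max}(\hat C_t).
\]
Inequality \eqref{rect} gives
\[
\frac{\mathcal R}b\lesssim\sqrt{\frac{\lambda_{\max}(\hat C)}n}+\max_t\sqrt{\frac{\tr\hat C_t}{nT}}+\max_t\sqrt{\frac{\lambda_{\max}(\hat C_t)\ln(2nT)}{nT}}.
\]
Up to constants the first two terms are also lower bounds. In \citet{MP} the logarithm multiplies the squared radius of the inputs, whereas here it multiplies an eigenvalue.

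Weight vectors in the unit ball of a common $K$-dimensional subspace are covered by $b=\sqrt K$. For this class \citet{MPR} observed a trade-off: their bound converges faster as $T\to\infty$, while the trace norm bound has the smaller limit \citep[see also][]{MPR16}. The estimate above has both features whenever $\max_t\tr\hat C_t\ge\ln(2nT)\max_t\lambda_{\max}(\hat C_t)$, and it holds for the convex class.

\subsection{A Bernstein Inequality and the Pooled Covariance}

\begin{corollary}\label{cor:bern}
Let $Z_i$ be independent random symmetric $d\times d$ matrices with $\rank Z_i\le r\le d$ and $\|Z_i\|\le b$. Put $\sigma^2=\|\sum_i\E Z_i^2\|$ and $\sigma_*^2=\sup_{|u|,|v|\le1}\sum_i\E\langle u,Z_iv\rangle^2$. Then
\[
\E\Big\|\sum_i(Z_i-\E Z_i)\Big\|\lesssim\sigma\sqrt{\ln2r}+\sigma_*\sqrt{\ln2d}+b\ln2d .
\]
\end{corollary}

\begin{proof}
By symmetrization the left side is at most $2\mu$, where $\mu=\E\|\sum_i\epsilon_iZ_i\|$. The matrix Chernoff bound \citep{Tropp} gives $\E\|\sum_iZ_i^2\|\lesssim\sigma^2+b^2\ln2d$. Symmetrization and contraction \citep{LT} give
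\[
\E\sup_{|u|,|v|\le1}\sum_i\langle u,Z_iv\rangle^2\le\sigma_*^2+4b\mu .
\]
Apply Theorem~\ref{thm:nck} conditionally on the $Z_i$ and use Jensen's inequality to get
\[
\mu\lesssim\big(\sigma+b\sqrt{\ln2d}\big)\sqrt{\ln2r}+\big(\sigma_*+\sqrt{b\mu}\big)\sqrt{\ln2d}.
\]
Solving for $\mu$ completes the proof.
\end{proof}

Suppose now that the tasks are drawn independently from an environment, with inputs in $\R^d$. The $n$ inputs within a task may depend on each other in any way. The $\hat C_t$ are then iid and have rank at most $n$. Let $C=\E\hat C_t$ and $\lambda=\lambda_{\max}(C)$. Assume that $\|\hat C_t\|\le b$ and that $\E\langle v,\hat C_tv\rangle^2\le\gamma^2\lambda^2$ for unit vectors $v$. Then $\sigma^2\le Tb\lambda$, and $\sigma_*^2\le T\gamma^2\lambda^2$ by the Cauchy--Schwarz inequality. Corollary~\ref{cor:bern} gives
\[
\E\|\hat C-C\|\lesssim\sqrt{\frac{b\lambda\ln2n}T}+\gamma\lambda\sqrt{\frac{\ln2d}T}+\frac{b\ln2d}T .
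\]
The usual matrix Bernstein inequality has $\ln2d$ in the first term. If $b/\lambda\ge\gamma^2\ln2d$, the second term is absorbed by the first. The leading term for large $T$ then depends on the sample size of one task and not on the dimension.

\section{Appendix}

\subsection{Moment Inequalities}

Let $Y=\|\sum_i\epsilon_ia_i\|$ for vectors $a_i$ in a normed space. The Kahane--Khintchine inequalities with hypercontractive constants \citep[see][Chapter 1]{PG} state that
\begin{equation}\label{kk}
\|Y\|_2\lesssim\E Y,\qquad\|Y\|_q\le\sqrt{\frac{q-1}{p-1}}\,\|Y\|_p\quad\text{for }2\le p\le q .
\end{equation}
The comparison of strong and weak moments of \citet{DMS} states that
\begin{equation}\label{dms}
\|Y\|_p\lesssim\E Y+\sup_f\Big\|\sum_i\epsilon_if(a_i)\Big\|_p\quad\text{for }p\ge1,
\end{equation}
where $f$ ranges over the linear functionals of norm at most one.

\subsection{Proof of Lemma \ref{lem:ent}}

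Put $L=\|Y\|_p$, which we may assume positive, and $\nu=(\psi,\cN\psi)$. By \eqref{kk}, $\|Y\|_{2k}^2\le L^2\max\{1,4k/p\}$ for integers $k\ge1$. Let $g=pY^2/(24L^2)$. Expanding the exponential and using $k^k\le e^kk!$,
\[
\E e^g\le e^{p/24}+\sum_{k\ge1}(e/6)^k\le e^p .
\]
The logarithmic Sobolev inequality on the cube \citep{Gross} says that $\E f^2\ln f^2\le2\sum_i\E(\partial_if)^2$ when $\E f^2=1$. Take $f=|\psi|$. Then $|\partial_if|\le|\partial_i\psi|$, so $\E f^2\ln f^2\le2\nu$. The variational formula for entropy gives
\[
\E f^2g\le\ln\E e^g+\E f^2\ln f^2\le p+2\nu .
\]
Hence $\|Y\psi\|_2^2\le24L^2(1+2\nu/p)\le25L^2(1+\nu/p)^2$.\hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Bach et al.(1998)]{BFS} V. Bach, J. Fr\"ohlich and I. M. Sigal. Quantum electrodynamics of confined nonrelativistic particles. \emph{Adv. Math.} 137, 1998.

\bibitem[Bandeira and van Handel(2016)]{BH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.

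\bibitem[Bandeira et al.(2023)]{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.

\bibitem[Bandeira et al.(2026)]{BSS} A. S. Bandeira, A. Singer and T. Strohmer. \emph{Mathematics of Data Science}. arXiv:2607.11938, 2026.

\bibitem[Barak et al.(2011)]{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

\bibitem[Bartlett and Mendelson(2002)]{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR} 3, 2002.

\bibitem[de la Pe\~na and Gin\'e(1999)]{PG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[Dilworth and Montgomery-Smith(1993)]{DMS} S. J. Dilworth and S. J. Montgomery-Smith. The distribution of vector-valued Rademacher series. \emph{Ann. Probab.} 21, 1993.

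\bibitem[Gross(1975)]{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.

\bibitem[Lata{\l}a and \'Swi\c{a}tkowski(2022)]{LS} R. Lata{\l}a and W. \'Swi\c{a}tkowski. Norms of randomized circulant matrices. \emph{Electron. J. Probab.} 27, 2022.

\bibitem[Lata{\l}a et al.(2018)]{LHY} R. Lata{\l}a, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214, 2018.

\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lust-Piquard and Pisier(1991)]{LPP} F. Lust-Piquard and G. Pisier. Noncommutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29, 1991.

\bibitem[Magen and Zouzias(2011)]{MZ} A. Magen and A. Zouzias. Low rank matrix-valued Chernoff bounds and approximate matrix multiplication. \emph{SODA}, 2011.

\bibitem[Maurer and Pontil(2013)]{MP} A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. \emph{COLT}, 2013.

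\bibitem[Maurer et al.(2014)]{MPR} A. Maurer, M. Pontil and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. \emph{COLT}, 2014.

\bibitem[Maurer et al.(2016)]{MPR16} A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR} 17, 2016.

\bibitem[Meller(2026)]{Meller} R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

\bibitem[Oliveira(2010)]{Oliveira} R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15, 2010.

\bibitem[Tropp(2015)]{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\end{thebibliography}
\end{document}
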